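# Minimax Limits of Transfer Across Channel Counts in the Nested Deep Learning Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Epileptic spikes are recorded by EEG and MEG systems whose channel counts differ widely. The Nested Deep Learning (NDL) model of Wei et al. (2024) pools channels with $p$ softmax heads and so accepts any count, but its theory covers only a fixed one. We determine how far that theory can be extended. Suppose that the link is $\beta$-Hölder with $\beta\ge1$, the heads are $2\beta$-Hölder, the training densities are bounded above and below, and the target signals are uniform on an interior cube. Consider predicting on $r\ge2$ channels from $n$ labeled segments with $d$ channels and $T$ time points. If $p\ge2r+3$, the minimax squared error has order

$$n^{-\frac{2\beta}{2\beta+1+T(d+r)/2}}+d^{-2\beta}\,\mathbb 1\{r\nmid d\},$$

with constants free of both $n$ and $d$. Under the same conditions, combining datasets with different counts gains at most a constant factor over the best one. If no count is a multiple of $r$, the best possible choice of counts gives only $(\log\log n/\log n)^{2\beta}$. For every $p\ge5$ and fixed $d$, uniformly consistent transfer is possible exactly when $r$ divides $d$.

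## 1 Introduction

Interictal spikes are a principal sign of epilepsy, and they are read from electroencephalography (EEG) or magnetoencephalography (MEG) recordings. Scalp EEG commonly has about twenty channels, while MEG has more than a hundred. Because expert labels are scarce, one would like to train a detector once and use it with any channel count.

Wei et al. (2024) propose NDL for this purpose. It averages the channels with learned softmax weights and passes the result through an unknown link. They study the consistency of a neural network estimator at a fixed channel count. They also report that a model trained on 140-channel MEG detects spikes in 19-channel EEG, and they put NDL forward as a foundation model that can integrate datasets. Their theory does not cover this change of count.

Changes of input size have been studied for related models such as Deep Sets (Zaheer et al. 2017). Levin et al. (2025) use the invariance of normalized pooling under repetition of all elements, order the sizes by divisibility, and derive transfer bounds from continuity. Levin and Chandrasekaran (2026) obtain upper bounds that decay polynomially in the size of the training inputs. Jiang et al. (2026) analyze transfer to larger sets in simulation-based estimation. Tahmasebi and Weber (2026) prove minimax rates that are uniform over sizes. They assume that a change of size preserves the error exactly, and they leave inexact transfer open. Under covariate shift, Kpotufe and Martinet (2021) and Pathak et al. (2022) express rates through small-ball probabilities, and Wang et al. (2025) treat targets near a manifold. In these three papers the argument of the regression function is observed, whereas in NDL it depends on unknown weights.

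Two questions remain. Firstly, which training counts determine the model at a given target count? Repetition suggests that multiples suffice, but it does not say whether they are needed or how much is lost without them.

Secondly, how many labels does transfer cost? Segments with repeated channels have probability zero, so a bound on the training risk does not by itself control the target risk.

We answer both questions with matching bounds. With at least five heads, a multiple of the target count $r$ is necessary. Otherwise an error of order $d^{-2\beta}$ survives unlimited data, even when the weights are known. With at least $2r+3$ heads we find the whole minimax risk up to constants, uniformly over all training counts and sample sizes. Its effective dimension is $1+T(d+r)/2$, which involves the average of the two counts.

The lower bound rests on a rigidity property of softmax pooling. Its proof uses nonnegative polynomials and Hermite interpolation, as in the classical moment problem (Karlin and Studden 1966; Wu and Yang 2020). The square-root scale that appears is familiar from overfitted mixtures (Chen 1995). The upper bound rests on an inequality that controls the error on repeated channels by the average error nearby. It does not require the weights to be identifiable.

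Section 2 gives the model and the rigidity property. Section 3 states the minimax results, and Section 4 applies them to the configurations of Wei et al. Section 5 discusses the limitations. The proofs are in the supplementary materials.

For vectors and matrices, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are entrywise norms, and $\langle A,B\rangle=\sum_{l,k}A_{lk}B_{lk}$. The matrix $J$ is the $T\times p$ matrix of ones. Unless stated otherwise, the positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $(T,p,r,\beta,K,\Lambda)$. They never depend on a training count or a sample size.

## 2 Model

A segment with $d$ channels is a pair $(X,Z)$, where $X\in[-1,1]^{d\times T}$ is the signal and $Z\in[-1,1]^{d\times p}$ is the background. Write $X_l$ for the signal in channel $l$. Given heads $\omega_1,\dots,\omega_p:[-1,1]^T\to\mathbb R$, define the weights and the pooled signal by

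$$A_{lk}(X)=\frac{e^{\omega_k(X_l)}}{\sum_{u=1}^d e^{\omega_k(X_u)}},\qquad S(X,Z)=X^\top A(X)+\langle A(X),Z\rangle J .$$

The NDL model for the spike label $Y$ is

$$\Pr(Y=1\mid X,Z)=F(X,Z)=f\{S(X,Z)\},\qquad f=(1+e^{-g})^{-1}.\tag{1}$$

These are equations (1) and (2) of Wei et al. in matrix form. We assume that the same $(g,\omega)$ applies at every channel count.

Let $m=(m_1,\dots,m_r)$ be positive integers with sum $d$. For a matrix $a$ with $r$ rows, let $a^m$ be the matrix with $d$ rows in which row $a_j$ appears $m_j$ times. If all $m_j$ are equal, then $S(a^m,z^m)=S(a,z)$. For suitable heads, this is essentially the only way to reproduce the pooled signal.

Let $p\ge2r+3$ and $0<\eta\le1/4$. Take the functions $e^{\omega_k(x)}$ to be

$$1,\quad 1+\eta x_1,\quad 1+2\eta x_1,\quad 1+\eta\|x\|_2^2,\quad 1+2\eta\|x\|_2^2,\quad 1+\eta x_1^k\ \ (2\le k\le 2r-1),\tag{2}$$

and let any remaining ones equal 1. Call an $r$-channel segment $(a,z)$ *$\kappa$-regular* if two conditions hold: $|a_{i1}-a_{j1}|\ge\kappa$ for $i\ne j$, and the covariance of $\|a_j\|_2^2$ and $a_{j1}$, for uniformly random $j$, has absolute value at least $\kappa$.

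**Proposition 1.** *Let $r\ge2$ and use the heads (2). There are $C,h_0>0$, depending only on $(T,r,\eta,\kappa)$, with the following property. Suppose that $(a,z)$ is $\kappa$-regular, that $(X,Z)$ has $d$ channels, and that $\|S(X,Z)-S(a,z)\|_\infty\le h\le h_0$. Then the $d$ channels can be partitioned into groups $G_1,\dots,G_r$ such that, for every $j$,*

$$\Big|\frac{|G_j|}d-\frac1r\Big|\le Ch,\qquad \Big\|\frac1d\sum_{l\in G_j}(X_l-a_j)\Big\|_2\le Ch,\qquad \frac1d\sum_{l\in G_j}\|X_l-a_j\|_2^2\le Ch.\tag{3}$$

**Remark 1.** If $r\nmid d$, the first quantity in (3) is at least $1/(rd)$. The target signal then lies at distance at least $c/d$ from every possible training signal. If $r\mid d$, the other two bounds confine $rT$ coordinates to scale $h$ and $(d-r)T$ coordinates to scale $\sqrt h$. The background term adds one coordinate at scale $h$. This leads to the exponent

$$Q_d=1+T(d+r)/2 .$$

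## 3 Minimax Estimation

**Definition 1.** Let $k$ be the largest integer strictly below $\beta$. The Hölder norm of a function is the sum of the supremum norms of its derivatives of order at most $k$ and the $(\beta-k)$-Hölder seminorms of those of order $k$. We write $\mathcal C^\beta(D,K)$ for the ball of radius $K$ on the domain $D$.

We impose the following conditions, with $K>0$ and $\Lambda\ge1$ fixed.

**(C1)** We have $\beta\ge1$, and $(g,\omega)$ lies in the set $\Theta$ defined by $g\in\mathcal C^\beta([-p-1,p+1]^{T\times p},K)$ and $\omega_k\in\mathcal C^{2\beta}([-1,1]^T,K)$.

**(C2)** The training counts form a finite nonempty set $\mathcal D$. For each $d\in\mathcal D$ we observe $n_d\ge1$ labeled $d$-channel segments from (1), and all observations are independent. The law $P_d$ of $(X,Z)$ has a density between $\Lambda^{-d}$ and $\Lambda^d$ with respect to the uniform law.

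**(C3)** The target law $\nu$ is uniform on the segments with $r\ge2$ channels and all entries in $[-1/2,1/2]$.

Condition (C1) uses the function classes of Wei et al. with a single Hölder component. Condition (C2) allows dependent channels. Condition (C3) keeps the target amplitudes strictly inside the training range, which excludes boundary effects. The minimax risk is

$$\mathcal R=\inf_{\widehat F}\ \sup_{(g,\omega)\in\Theta}\ \mathrm E\int(\widehat F-F)^2\,d\nu ,$$

where the infimum is over all estimators.

Our estimator is local. Fix $d\in\mathcal D$, group sizes $m$ with sum $d$, and a target signal $a\in[-1/2,1/2]^{r\times T}$. Let $G_j$ index the copies of $a_j$ in $a^m$, and define

$$U=\Big\{X:\ \|X-a^m\|_\infty\le\sqrt h,\ \ \max_j\Big\|\frac1{m_j}\sum_{l\in G_j}(X_l-a_j)\Big\|_\infty\le h\Big\}.\tag{4}$$

Let $\widehat F$ be the least squares fit, over a finite set $\mathcal N\subset\Theta$, to those $d$-channel training segments that have $X\in U$.

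**Lemma 1.** *Assume (C1)–(C3). Take $h=C_0\,n_d^{-1/(2\beta+Q_d)}$ with a sufficiently large constant $C_0$. For a suitable $\mathcal N$, uniformly over $\Theta$,*

$$\mathrm E\int_{[-1/2,1/2]^{r\times p}}(\widehat F-F)^2(a^m,z^m)\,dz\le C\,n_d^{-2\beta/(2\beta+Q_d)} .$$

When $r\mid d$, we use equal group sizes. Otherwise we use several nearly equal choices and interpolate in the proportions $m/d$. The resulting estimator is rate optimal.

**Theorem 1.** *Assume (C1)–(C3) and $p\ge2r+3$. Then*

$$\mathcal R\asymp\min_{d\in\mathcal D}\Big\{n_d^{-2\beta/(2\beta+Q_d)}+d^{-2\beta}\,\mathbb 1(r\nmid d)\Big\}.\tag{5}$$

*The upper bound holds for every $p\ge1$, and its estimator does not use the laws $P_d$. The lower bound holds even when these laws are known and the heads are known to equal (2), for a small fixed $\eta$.*

Some requirement that $p$ grow linearly in $r$ is necessary for (5). If $\mathcal D=\{r\}$, least squares over a net of $\Theta$ has risk $O(n_r^{-2\beta/(2\beta+Tp)})$ by Lemmas S1 and S2. This is of smaller order than (5) when $p\le r$. The divisibility obstruction, however, needs only five heads.

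**Theorem 2.** *Assume (C1)–(C3) and $p\ge5$, and let $n=\sum_d n_d$. If $\mathcal D$ contains no multiple of $r$, then*

$$\mathcal R\ge c\,\{\min(\max\mathcal D,\ \log 2n)\}^{-2\beta}.$$

*Consequently, for fixed $\mathcal D$ and $\min_d n_d\to\infty$, we have $\mathcal R\to0$ if and only if $\mathcal D$ contains a multiple of $r$.*

Increasing $d$ reduces the second term of (5) but enlarges the first. The best compromise is logarithmic.

**Corollary 1.** *Under the conditions of Theorem 1, allocate $n$ labeled segments in any way among counts that are not multiples of $r$. For large $n$, the smallest achievable $\mathcal R$ has order $(\log\log n/\log n)^{2\beta}$.*

## 4 Consequences for Real Channel Configurations

### 4.1 Transfer from MEG to EEG

The cross-modality experiment of Wei et al. has $d=140$, $r=19$ and $T=p=64$. Here $2r+3=41\le64$ and $140=7\cdot19+7$. Under (C1)–(C3), no estimator is therefore uniformly consistent for this transfer. This holds even if MEG and EEG obey exactly the same NDL model and the weights are supplied.

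### 4.2 Data integration and fine-tuning

Training at the target count gives the rate $n^{-2\beta/(2\beta+1+Tr)}$. For the same function class, the bound in Theorem S1 of Wei et al. contains this rate with $Tp$ in place of $1+Tr$.

If $d=kr$, Theorem 1 shows that $n$ training segments give the same order of risk as

$$n^{(2\beta+1+Tr)/\{2\beta+1+Tr(k+1)/2\}}$$

target segments. When $Tr$ is large relative to $\beta$, the exponent is close to $2/(k+1)$. For 133 training channels and 19 target channels it is about $1/4$.

Fine-tuning is the case $\mathcal D=\{d,r\}$. By (5), its minimax risk is within a constant factor of that of the better dataset alone.

## 5 Conclusion and Discussion

NDL can be evaluated at any channel count. Over the Hölder class (C1) with at least five heads, however, uniformly consistent learning at a count $r\ge2$ from finitely many fixed counts requires one of them to be a multiple of $r$. With $p\ge2r+3$, formula (5) gives the exact order of the risk.

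These are worst-case statements. Their constants depend on $T$, $p$ and $r$ and may be very small, so they do not contradict the accuracy that Wei et al. observe. They show that a guarantee for that experiment needs further structure in the link or the heads. We have not determined the sample-size exponent for $p<2r+3$, or whether divisibility is necessary for $p\le4$. Our estimator establishes the rate and is not computationally efficient.

---

# Supplementary Materials

## S1 Additional Notations

We write $\mu=d^{-1}\sum_l\delta_{X_l}$ and $\mu'=r^{-1}\sum_j\delta_{a_j}$, and $\mu(\phi)=\int\phi\,d\mu$. Put $w_k=e^{\omega_k}$ and $b=\langle A(X),Z\rangle$. Column $k$ of $S$ is then

$$\mu(w_kx)/\mu(w_k)+b\mathbf 1_T .\tag{S1}$$

Let $q=\lceil2\beta^2\rceil$. Under (C1), $f$ has bounded $\beta$-Hölder norm and is in particular Lipschitz. Factors $C^d$ are always displayed.

## S2 Useful Lemmas

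**Lemma S1** (Kolmogorov and Tikhomirov 1961). *A ball of $s$-Hölder functions on a $k$-dimensional cube can be covered by $\exp(C\delta^{-k/s})$ supremum-norm balls of radius $\delta\le1$. Here $C$ depends on $s$, $k$, the radius and the cube.*

**Lemma S2** (Györfi et al. 2002, Theorem 7.1). *Consider $n$ i.i.d. observations with covariate law $P$, responses in $[0,1]$ and regression function $F$. The least squares estimator over a finite class $\mathcal N$ of $[0,1]$-valued functions satisfies, for an absolute constant $C$,*

$$\mathrm E\|\widehat F-F\|^2_{L^2(P)}\le2\min_{G\in\mathcal N}\|G-F\|^2_{L^2(P)}+C(1+\log|\mathcal N|)/n .$$

**Lemma S3.** *There is $L_q\ge1$ with the following property. Every subset of $[1/2,1]$ of measure at least $1/8$ contains points $t_0,\dots,t_q$, with coefficients satisfying $\sum_i|\lambda_i|\le L_q$, such that $P(0)=\sum_i\lambda_iP(t_i)$ for all polynomials $P$ of degree at most $q$.*

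Proof: Choose the points greedily at mutual distance at least $1/\{16(q+1)\}$, and apply Lagrange's formula. ∎

**Lemma S4.** *Suppose that $1$, $1+\eta\phi$ and $1+2\eta\phi$ are among the $w_k$, where $\phi$ is bounded and $1+2\eta\phi\ge1/2$. Suppose also that $|\mathrm{Cov}_{\mu'}(\phi,x_1)|\ge\kappa'>0$. If $\|S(X,Z)-S(a,z)\|_\infty\le h\le h_0$, then $|\mu(\phi)-\mu'(\phi)|\le Ch$. Here $C$ and $h_0$ depend only on $(\eta,\kappa',\|\phi\|_\infty)$.*

Proof: Take the first entries of the three columns and subtract the first from the other two. By (S1), the differences are

$$D_i=\frac{i\eta\,\mathrm{Cov}_\mu(\phi,x_1)}{1+i\eta\mu(\phi)},\qquad i=1,2.$$

They satisfy $D_1=\{1+2\eta\mu(\phi)\}(D_2-D_1)$. For $\mu'$, the difference $D_2-D_1$ is bounded away from zero. Passing from $\mu'$ to $\mu$ changes each $D_i$ by at most $2h$. For small $h$ it therefore changes $D_1/(D_2-D_1)$ by at most $Ch$. ∎

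**Lemma S5.** *Fix heads allowed by (C1), a number $0<h\le1$, and a measurable set $\mathcal W$ of target segments. Suppose that for every $(a,z)\in\mathcal W$,*

$$\sum_{d\in\mathcal D}n_d\,h^{2\beta}\,P_d\{\|S-S(a,z)\|_\infty\le2h\}\le1/2 .\tag{S2}$$

*Then $\mathcal R\ge c\,\nu(\mathcal W)h^{2\beta}$, even if the heads are known.*

Proof: We use Assouad's method (Tsybakov 2009, Chapter 2). Tile $\mathbb R^{T\times p}$ by half-open cubes of side $h$, and divide them into $3^{Tp}$ classes according to their indices modulo 3. In some class, the cubes $B_1,\dots,B_N$ that meet $S(\mathcal W)$ satisfy $\sum_i\nu(S\in B_i)\ge3^{-Tp}\nu(\mathcal W)$.

Let $\varphi_i$ be a rescaled copy of a fixed smooth function with values in $[0,1]$. Choose it equal to 1 on $B_i$ and supported in the concentric cube of side $2h$. The supports are at least $h$ apart. For a small constant $c_1\le1$, all the links

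$$g_\tau=c_1h^\beta\sum_i\tau_i\varphi_i,\qquad \tau\in\{0,1\}^N,$$

satisfy (C1).

Flipping $\tau_i$ changes the logit by at most $h^\beta$, and only within distance $2h$ of one point of $S(\mathcal W)$. The Kullback–Leibler divergence between two Bernoulli laws is at most the squared difference of their logits. By (S2), the two laws of the training data have divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

At a target segment with $S\in B_i$, the flip changes $F$ by some $\delta\ge ch^\beta$. For any estimator, the two mean squared errors at that segment therefore have average at least $\delta^2/8$. Averaging over $\tau$ and integrating against $\nu$ proves the lemma. ∎

## S3 Proof of Proposition 1

We first compare moments. Regularity gives $\mathrm{Var}_{\mu'}(x_1)\ge c\kappa^2$, so Lemma S4 applies to both $\phi=x_1$ and $\phi=\|x\|_2^2$. These two functions thus have the same integrals under $\mu$ and $\mu'$, up to $Ch$.

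The first column of $S$ is $\mu(x)+b\mathbf 1_T$. Its first entry shows that the two background terms $b$ agree up to $Ch$, and hence so do $\mu(x)$ and $\mu'(x)$. For $1\le k\le2r-1$, let $s_k$ be the column with weight $1+\eta x_1^k$. By (S1),

$$\eta\,\mu(x_1^kx)=\{1+\eta\mu(x_1^k)\}(s_k-b\mathbf 1_T)-\mu(x).$$

Since $\mu(x_1^k)$ is the first entry of $\mu(x_1^{k-1}x)$, induction on $k$ gives

$$|\mu(\phi)-\mu'(\phi)|\le Ch\quad\text{for }\phi\in\{1,\ \|x\|_2^2\}\cup\{x_1^kx_i:\ 0\le k\le2r-1,\ i\le T\}.\tag{S3}$$

Let $\Gamma$ be the $\mathbb R^T$-valued polynomial of degree at most $r-1$ with $\Gamma(a_{j1})=a_j$. Let $H_j$ be the polynomial of degree at most $2r-1$ with $H_j(a_{i1})=\mathbb 1(i=j)$ and $H_j'(a_{i1})=0$ for all $i$. Their coefficients are bounded because the nodes are $\kappa$-separated. Put

$$\Psi(x)=\prod_{j=1}^r(x_1-a_{j1})^2+\|x-\Gamma(x_1)\|_2^2 .$$

The functions $\Psi$ and $H_j(x_1)$, and the entries of $H_j(x_1)(x-a_j)$, are linear combinations of the functions in (S3) with bounded coefficients. Their integrals under $\mu'$ are $0$, $1/r$ and $0$ respectively. Hence

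$$\mu(\Psi)+|\mu(H_j)-1/r|+\|\mu\{H_j(x_1)(x-a_j)\}\|_2\le Ch .\tag{S4}$$

Let $j(x)$ be the smallest index that minimizes $|x_1-a_{j1}|$. The product in $\Psi$ is at least $(\kappa/2)^{2r-2}(x_1-a_{j(x)1})^2$. The Lipschitz continuity of $\Gamma$ and Taylor's formula for $H_j$ now give

$$\|x-a_{j(x)}\|_2^2\le C\Psi(x),\qquad |H_j(x_1)-\mathbb 1\{j(x)=j\}|\le C\Psi(x).$$

Set $G_j=\{l:j(X_l)=j\}$. The first inequality and (S4) give the last bound in (3). The second allows us to replace $H_j$ by the indicator in (S4), which gives the other two bounds. ∎

## S4 Useful Lemmas for Lemma 1

Throughout this section $h\le1/4$, so the set $U$ in (4) lies in $[-1,1]^{d\times T}$. Write $X\in U$ as $a^m+u+v$, where the rows of $u$ are constant within each group and the rows of $v$ sum to zero within each group. Define

$$X(t)=a^m+t^2u+tv,\qquad V(t)=X(t)^\top A\{X(t)\},\qquad 0\le t\le1 .$$

Call a function of $t$ *nearly polynomial* if it is within $Ch^\beta$ on $[0,1]$ of a polynomial of degree at most $q$.

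**Lemma S6.** *The uniform probability of $U$ is at least $h^{Q_d-1}$. For $X\in U$ and $(g,\omega)\in\Theta$, we have $X(t)\in U$ and $\|V(t)-V(0)\|_\infty\le Ch$. Moreover, $\langle A\{X(t)\},\Sigma\rangle$ and $f\{V(t)+bJ\}$ are nearly polynomial, uniformly over $\|\Sigma\|_\infty\le1$ and $|b|\le p$.*

Proof: Consider one group and one time point. The first constraint in (4) holds with probability $h^{m_j/2}$. Conditionally on it, the mean displacement is symmetric and unimodal on $[-\sqrt h,\sqrt h]$. It therefore lies in $[-h,h]$ with probability at least $\sqrt h$. Multiplying over groups and time points gives $h^{T(d+r)/2}$.

The displacement $t^2u+tv=t(u+v)-(t-t^2)u$ has entries of size at most $(2t-t^2)\sqrt h\le\sqrt h$. Its group means have size at most $t^2h$. Hence $X(t)\in U$.

Put $\tau=t\sqrt h$. Since $\|u\|_\infty\le h$ and $\|v\|_\infty\le2\sqrt h$, each row of $X(t)$ is a quadratic curve in $\tau$ with bounded coefficients. Along these curves, the averages

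$$d^{-1}\sum_lw_k(X_l),\qquad d^{-1}\sum_lw_k(X_l)X_l,\qquad d^{-1}\sum_l\Sigma_{lk}w_k(X_l)$$

have $2\beta$-Hölder norms in $\tau$ that are bounded independently of $d$. The first average is at least $e^{-K}$, so $V$ and $\langle A,\Sigma\rangle$ also have bounded norms. Their Taylor polynomials at zero have degree below $2\beta$ and error at most $C\tau^{2\beta}\le Ch^\beta$.

Because $v$ has zero group sums, the first two averages have derivative zero at $\tau=0$. As $2\beta\ge2$, it follows that $\|V(t)-V(0)\|_\infty\le C\tau^2\le Ch$. Finally, expand $f$ at $V(0)+bJ$ to degree below $\beta$, and substitute the Taylor polynomial of $V$. Each step has error at most $Ch^\beta$, and the resulting degree is at most $q$. ∎

**Lemma S7.** *For $0<\epsilon\le1$ there is $\mathcal N\subset\Theta$ with $\log|\mathcal N|\le C\epsilon^{-C}/h$ such that every $F$ arising from $\Theta$ is within $C\epsilon h^\beta$ of one arising from $\mathcal N$, uniformly on $U\times[-1,1]^{d\times p}$.*

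Proof: Put $\delta=\epsilon h^\beta$. The heads are evaluated only on the $r$ cubes $\|x-a_j\|_\infty\le\sqrt h$. Divide these into at most $C\epsilon^{-T/(2\beta)}$ subcubes of side at most $\delta^{1/(2\beta)}$. Round the Taylor coefficients of each head, at one point of each subcube, to multiples of $\delta$. This partitions $\Theta$ into at most $\exp\{C\epsilon^{-C}\log(2/\delta)\}$ classes. Within a class, the heads agree up to $C\delta$ on the cubes. For $X\in U$, the weights then agree up to $C\delta$ in $\|\cdot\|_1$, and the pooled signals agree up to $C\delta$.

By Lemma S6, the pooled signals of one class lie in a tube $\{V+bJ:V\in\mathcal V,\ |b|\le p\}$, where $\mathcal V\subset[-1,1]^{T\times p}$ has diameter at most $Ch$. Take a $\delta^{1/\beta}$-net of $\mathcal V$ with at most $C\epsilon^{-Tp/\beta}$ points. For each net point $V$ and each multi-index $\gamma$ of order $|\gamma|<\beta$, the univariate function $b\mapsto\partial^\gamma f(V+bJ)$ has bounded $(\beta-|\gamma|)$-Hölder norm. By Lemma S1, it can be specified to accuracy $\delta^{1-|\gamma|/\beta}$ with $\exp(C\delta^{-1/\beta})$ choices.

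By Taylor's formula, these choices determine $f$ on the tube up to $C\delta$. Refine the classes accordingly and keep one member of each nonempty class. The count follows from $\log(2/\delta)\le C\delta^{-1/\beta}=C\epsilon^{-1/\beta}/h$. ∎

The next lemma compares two models whose background terms use different weights. Put $I_s=\{b:|b|\le p/2,\ |b+s|\le p/2\}$.

**Lemma S8.** *Let $A$ and $\widehat A$ be nonnegative $d\times p$ matrices with unit column sums, and let $\Delta=\widehat A-A$. Let $M$ and $\widehat M$ be continuous on $[-p,p]$, and put*

$$e=\mathrm E\{M(\langle A,Z\rangle)-\widehat M(\langle\widehat A,Z\rangle)\}^2$$

*for $Z$ uniform on $[-1,1]^{d\times p}$. If $L\ge1$ and $|s|\le L\|\Delta\|_1$, then*

$$\|M-\widehat M(\cdot+s)\|_{L^2(I_s)}\le C^dL\sqrt e .$$

Proof: Let $\vartheta=\|\Delta\|_1\le2p$, and suppose first that $\vartheta>0$. With $\mathbf 1$ the $d\times p$ matrix of ones, consider

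$$Z=\zeta+\sigma\,\mathrm{sign}(\Delta)+\xi\mathbf 1,\qquad \|\zeta\|_\infty\le\tfrac1{32},\quad|\sigma|\le\tfrac1{16},\quad|\xi|\le\tfrac{27}{32}.$$

All these points lie in the cube. For fixed $(\sigma,\xi)$, the average over $\zeta$ of the squared difference in the definition of $e$ is at most $32^{dp}e$.

Put $b=\langle A,Z\rangle$ and $\psi=\langle\Delta,Z\rangle$. We have $\langle A,\mathbf 1\rangle=p$ and $\langle\Delta,\mathbf 1\rangle=0$. For fixed $\zeta$, the affine map $(\sigma,\xi)\mapsto(\psi,b)$ therefore has Jacobian $p\vartheta$. Its image contains the rectangle $|\psi|\le\vartheta/32$, $|b|\le3p/4$. With $\ell=\vartheta/64$, we obtain

$$\frac1\ell\int_{-2\ell}^{2\ell}\int_{-3p/4}^{3p/4}\{M(b)-\widehat M(b+\psi)\}^2\,db\,d\psi\le C^de .\tag{S5}$$

For $|s'|\le\ell$, write

$$M(b)-M(b+s')=\{M(b)-\widehat M(b+\psi)\}-\{M(b+s')-\widehat M(b+\psi)\}.$$

Square, integrate over $b\in I_0$, and average over $|\psi|\le\ell$. Both terms are controlled by (S5), so

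$$\|M-M(\cdot+s')\|_{L^2(I_0)}\le C^d\sqrt e.\tag{S6}$$

Apply the same averaging to

$$M(b)-\widehat M(b)=\{M(b)-M(b-\psi)\}+\{M(b-\psi)-\widehat M(b)\}.$$

By (S5) and (S6), $\|M-\widehat M\|_{L^2(I_0)}\le C^d\sqrt e$.

Now split $s$ into $\lceil64L\rceil$ equal steps. For $b\in I_s$, every intermediate point lies in $I_0$. Apply (S6) to each step and the last bound at the endpoint. The triangle inequality gives the claim.

If $\vartheta=0$, then $s=0$, and the change of variable $\xi\mapsto b$ with $\sigma=0$ gives the claim directly. ∎

**Lemma S9.** *Let $F$ and $\widehat F$ arise from any two members of $\Theta$. Let $\bar e$ be the average of $(\widehat F-F)^2$ under the uniform law on $U\times[-1,1]^{d\times p}$. Then*

$$\int_{[-1/2,1/2]^{r\times p}}(\widehat F-F)^2(a^m,z^m)\,dz\le C^d\,\bar e+Ch^{2\beta}.$$

Proof: Let $e(X)$ be the average of $(\widehat F-F)^2(X,Z)$ over $Z$. For $t\in[1/2,1]$, the affine map $X\mapsto X(t)$ sends $U$ into itself and has Jacobian $t^{(d+r)T}\ge4^{-dT}$. By Fubini's theorem, some $X\in U$ satisfies

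$$\int_{1/2}^1e\{X(t)\}\,dt\le C^d\bar e .\tag{S7}$$

Fix this $X$. Put $\Delta_t=\widehat A\{X(t)\}-A\{X(t)\}$ and $M_t(b)=f\{V(t)+bJ\}$, and define $\widehat M_t$ likewise.

The function $\langle\Delta_t,\mathrm{sign}(\Delta_0)\rangle$ equals $\|\Delta_0\|_1$ at zero and is bounded in absolute value by $\|\Delta_t\|_1$. By Lemma S6, it is within $Ch^\beta$ of a polynomial $P$ of degree at most $q$. By Lemma S3, the set of $t\in[1/2,1]$ with $L_q|P(t)|<|P(0)|$ has measure below $1/8$. By Markov's inequality, $e\{X(t)\}$ exceeds eight times the integral in (S7) on a set of measure at most $1/8$. Apply Lemma S3 to the rest of $[1/2,1]$. This gives nodes $t_0,\dots,t_q$ with

$$e\{X(t_i)\}\le C^d\bar e,\qquad \|\Delta_0\|_1\le L_q\|\Delta_{t_i}\|_1+Ch^\beta .$$

Fix $|s|\le\|\Delta_0\|_1$, and let $s_i$ be $s$ truncated to absolute value at most $L_q\|\Delta_{t_i}\|_1$. Then $|s-s_i|\le Ch^\beta$ and $I_s\subset I_{s_i}$. Lemma S8 and the Lipschitz continuity of $\widehat M_{t_i}$ give

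$$\|M_t-\widehat M_t(\cdot+s)\|_{L^2(I_s)}\le C^d\sqrt{\bar e}+Ch^\beta\tag{S8}$$

at each $t=t_i$. For every $b\in I_s$, the function $t\mapsto M_t(b)-\widehat M_t(b+s)$ is nearly polynomial. The coefficients $\lambda_i$ of Lemma S3 do not depend on $b$. Hence (S8) also holds at $t=0$, with larger constants.

Finally, $(F-\widehat F)(a^m,z^m)=M_0(b)-\widehat M_0(b+s)$, where $b=\langle A(a^m),z^m\rangle$ and $s=\langle\Delta_0,z^m\rangle$. Since $\|z\|_\infty\le1/2$, we have $|s|\le\|\Delta_0\|_1$ and $b\in I_s$. Along any line in $z$-space parallel to the matrix of ones, $s$ is constant and $b$ changes at speed $\sqrt{p/r}$. Integrating first along these lines and using (S8) proves the lemma. ∎

## S5 Proof of Lemma 1

If $h>1/4$, the claim holds because the loss is at most 1. Otherwise take $\mathcal N$ from Lemma S7. Apply Lemma S2 after multiplying the responses and all functions by $\mathbb 1(X\in U)$. This gives

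$$\mathrm E\int_{X\in U}(\widehat F-F)^2\,dP_d\le C\epsilon^2h^{2\beta}P_d(X\in U)+\frac{C\epsilon^{-C}}{n_dh}.$$

Divide by the uniform probability of $U$, which is at least $h^{Q_d-1}$, and use (C2). For $C_0\ge1$ we have $n_dh^{Q_d}=C_0^{2\beta+Q_d}h^{-2\beta}\ge C_0^{d/2}h^{-2\beta}$. Therefore

$$\mathrm E\,\bar e\le C^d\big(\epsilon^2+\epsilon^{-C}C_0^{-d/2}\big)h^{2\beta}.$$

By Lemma S9, the risk in Lemma 1 is at most

$$C_1^d\big(\epsilon^2+\epsilon^{-C_2}C_0^{-d/2}\big)h^{2\beta}+Ch^{2\beta},$$

where $C_1,C_2\ge1$ do not depend on $\epsilon$ or $C_0$. Take $\epsilon=C_1^{-d}$ and $C_0\ge C_1^{2+2C_2}$. The risk is then at most $Ch^{2\beta}$. ∎

## S6 Proof of Theorem 1

**Upper bound.** It suffices to attain the bound for each single $d\in\mathcal D$. For a probability vector $\pi\in\mathbb R^r$, let $\Phi(\pi;a,z)$ be the value of (1) computed with the weights $\pi_jw_k(a_j)/\sum_i\pi_iw_k(a_i)$. Then

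$$F(a^m,z^m)=\Phi(m/d;a,z),\qquad F(a,z)=\Phi(\pi_0;a,z),\qquad\pi_0=(1/r,\dots,1/r).$$

Uniformly over $\Theta$, the function $\Phi$ is Lipschitz in $a$ and has bounded $\beta$-Hölder norm in $\pi$.

Apply Lemma 1 at each point of a sufficiently fine finite grid of values of $a$, and round every $a$ to the grid. For each $m$, this gives a measurable estimator $\widehat\Phi_m$ of $\Phi(m/d;\cdot)$ whose squared $L^2(\nu)$ risk is at most $Cn_d^{-2\beta/(2\beta+Q_d)}$. If $r\mid d$, take all $m_j=d/r$.

Suppose that $r\nmid d$, and put $k=\lceil\beta\rceil$. If $d\le kr^2$, the claim follows from $\mathcal R\le1$. Otherwise consider the $(k+1)^{r-1}$ vectors $m$ with sum $d$ and

$$m_j-\lfloor d/r\rfloor\in\{0,\dots,k\}\quad\text{for }j<r.$$

Their entries are positive, since $m_r\ge d/r-(r-1)k>0$. Tensor-product Lagrange interpolation in the first $r-1$ coordinates, from the nodes $m/d$ to $\pi_0$, has bounded coefficients $\lambda_m$. It is exact for the Taylor polynomial of $\Phi$ at $\pi_0$, and the nodes are within $C/d$ of $\pi_0$. Hence

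$$\Big|\Phi(\pi_0;a,z)-\sum_m\lambda_m\Phi(m/d;a,z)\Big|\le Cd^{-\beta}.$$

The estimator $\sum_m\lambda_m\widehat\Phi_m$ has the required risk.

**Lower bound.** Use the heads (2), with $\eta$ small enough for (C1). The covariance in the definition of regularity is a polynomial in $a$. It is not identically zero, since it is positive at $a_j=(j/(2r),0,\dots,0)$. We can therefore fix $\kappa>0$ so that the set $\mathcal W$ of $\kappa$-regular target segments has $\nu(\mathcal W)\ge1/2$.

We claim that for $(a,z)\in\mathcal W$, every $d\in\mathcal D$, and $h$ below a small constant,

$$P_d\{\|S-S(a,z)\|_\infty\le2h\}\le C^dh^{Q_d},\tag{S9}$$

and that this probability is zero if $r\nmid d$ and $h\le c/d$. The second claim follows from Remark 1.

On the event in (S9), Proposition 1 supplies a partition, and $|G_j|\ge d/(2r)$ for small $h$. In particular, the event is empty if $d<r$. There are at most $r^d$ partitions. Fix one, and decompose the vector of displacements $X_l-a_j$, $l\in G_j$, orthogonally into two parts. By (3):

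- the part that is constant within groups has dimension $rT$ and Euclidean norm at most $Ch\sqrt d$;
- the part with zero group sums has dimension $(d-r)T$ and Euclidean norm at most $C\sqrt{hd}$.

A ball of radius $\rho\sqrt d$ in dimension $1\le k\le dT$ has volume at most $(2\pi e\,d/k)^{k/2}\rho^k\le C^d\rho^k$. The possible $X$ thus have volume at most $C^dh^{rT+(d-r)T/2}=C^dh^{Q_d-1}$.

Given $X$, the event confines $\langle A(X),Z\rangle$ to an interval of length $4h$. For uniform $Z$ this variable has density at most $d/2$, because some weight is at least $1/d$. Multiplying by the density bound $\Lambda^d$ proves (S9).

Now take

$$h=\epsilon\min_{d\in\mathcal D}\max\big\{n_d^{-1/(2\beta+Q_d)},\ d^{-1}\mathbb 1(r\nmid d)\big\}$$

for a small constant $\epsilon$. Each $d\in\mathcal D$ falls in at least one of two cases:

- If $r\nmid d$ and $h\le\epsilon/d$, its term in (S2) is zero.
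- If $h\le\epsilon n_d^{-1/(2\beta+Q_d)}$, its term is at most $C^d\epsilon^{2\beta+Q_d}\le(C\sqrt\epsilon)^d\le3^{-d}$.

Since $\sum_{d\ge1}3^{-d}=1/2$, Lemma S5 gives $\mathcal R\ge ch^{2\beta}$. This is the lower bound in (5). ∎

## S7 Proof of Theorem 2

Fix $0<\rho<1/16$ with $4\Lambda\sqrt\rho\le1/9$. Let $\phi$ be a smooth function of $x_1$ with values in $[0,1]$ such that:

- $\phi=1$ when $|x_1-1/4|\le\rho$;
- $\phi=0$ when $|x_1+1/4|\le\rho$;
- $\phi=1/2$ when $x_1$ is at distance at least $2\rho$ from both $\pm1/4$.

Take the $w_k$ to be $1$, $1+\eta\phi$, $1+2\eta\phi$, $1+\eta\phi^2$ and $1+2\eta\phi^2$, with $\eta$ small enough for (C1). Set any others equal to 1. Let $\mathcal W$ consist of the target segments with $|a_{11}-1/4|\le\rho$ and $|a_{j1}+1/4|\le\rho$ for $j\ge2$. Then $\nu(\mathcal W)=(2\rho)^r$. On $\mathcal W$ we have $\mu'(\phi)=\mu'(\phi^2)=1/r$, and both functions have covariance at least $c$ with $x_1$.

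Suppose that $\|S(X,Z)-S(a,z)\|_\infty\le2h$, with $(a,z)\in\mathcal W$ and $h$ small. Lemma S4 gives

$$|\mu(\phi)-1/r|+\mu\{\phi(1-\phi)\}\le Ch .$$

Every $u\in[0,1]$ is within $2u(1-u)$ of $\{0,1\}$. Hence $1/r$ is within $Ch$ of a multiple of $1/d$, which is impossible if $r\nmid d$ and $h\le c/d$.

For small $h$, the same inequality forces at least half of the channels to have $\phi(X_l)\ne1/2$. Under the uniform law, each channel does so independently with probability at most $4\rho$. The event therefore has $P_d$-probability at most $(2\Lambda)^d(4\rho)^{d/2}\le9^{-d}$.

Take $h=\epsilon/\min(\max\mathcal D,\log2n)$ for a small constant $\epsilon$. The terms of (S2) with $d\le\log2n$ vanish. For the others $n_d\le3^d$, so they are at most $3^{-d}$. Lemma S5 proves the lower bound. The final assertion follows by combining it with the upper bound of Theorem 1. ∎

## S8 Proof of Corollary 1

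Put $\ell_n=\log n/\log\log n$, and note that $d/2\le2\beta+Q_d\le C_3d$ for a constant $C_3$. If $d\le4\ell_n$, then $d^{-1}\ge1/(4\ell_n)$. If $d>4\ell_n$, then for large $n$,

$$n_d^{-1/(2\beta+Q_d)}\ge n^{-2/d}\ge(\log n)^{-1/2}\ge1/\ell_n .$$

Theorem 1 thus gives $\mathcal R\ge c\,\ell_n^{-2\beta}$ for every allocation.

Conversely, for large $n$ the interval $[\ell_n/(2C_3),\ \ell_n/C_3]$ contains an integer $d$ that is not a multiple of $r$. Allocate all segments to it. Then $d^{-1}\le2C_3/\ell_n$ and $n^{-1/(2\beta+Q_d)}\le n^{-1/\ell_n}=1/\log n$. Theorem 1 gives $\mathcal R\le C\ell_n^{-2\beta}$. ∎
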